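# Only the Early Privacy Budget Counts: Exact Worst-Case Coverage of Full-Data Conformal Prediction under DP-SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** DP-Stabilized Conformal Prediction (DP-SCP), due to Cho and Awan, trains a private model and calibrates on the same records. Privacy alone guarantees it a coverage floor below the nominal level. For smooth losses, stability restores the nominal level when DP-SGD is run for a short time. We determine the worst-case coverage between these two regimes, for small steps and large noise multipliers. Measure training time as the smoothness constant times the sum of the step sizes. The worst-case limiting coverage is exactly the Gaussian privacy floor of the budget spent before the last $\log n$ units of time. For a constant step size, privacy parameter $\mu$ and training time $c\log n$, it equals $\Phi(\Phi^{-1}(1-\alpha)-\mu\sqrt{(1-1/c)_+})$. The matching example is a regression problem in nearly linear dimension, with a smooth loss and a regular residual score. It shows that the exponent in the existing stability bound is optimal for coverage, and that for $c>1$ the calibration buffer must be linear in $n$.

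## 1 Introduction

A model trained on medical or financial records should protect the people in the data and report how uncertain its predictions are. Differential privacy (DP) and conformal prediction (CP) are the usual tools for these two tasks. Cho and Awan (2026) combine them in DP-SCP, which fits one private model to all $n$ records and then privately estimates a quantile of their in-sample scores.

Their analysis gives two guarantees. The first uses only privacy. Under $\mu$-Gaussian DP, nominal coverage $1-\alpha$ can fall no lower than $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$. A noisy histogram shows that privacy alone implies nothing better.

The second guarantee uses the training mechanism. Suppose DP-SGD is run on an $L_\ell$-smooth loss for training time $\tau=L_\ell\sum_t\eta_t$. One record then moves the model by $O(e^\tau/n)$ in expectation. For Lipschitz, anti-concentrated scores, coverage is asymptotically nominal whenever this quantity vanishes.

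The two guarantees are far apart: for $\mu=1$ and $\alpha=0.1$ they are $0.61$ and $0.90$. The second says nothing once $\tau>\log n$, and there are reasons to suspect that it is loose. It ignores the injected noise. It also lets the influence of every record grow at the maximal rate, although clipping limits the total drift of the model to $O(\tau)$. We therefore ask:

> *How long can DP-SGD run before in-sample calibration fails, and how much coverage is lost afterwards?*

We answer both parts exactly. Let $\kappa_*$ be the fraction of the steps taken before the last $\log n$ units of training time. Over all smooth losses and regular scores,

$$
\text{worst-case limiting coverage}\;=\;\Phi\big(\Phi^{-1}(1-\alpha)-\mu\sqrt{\kappa_*}\big).\tag{1}
$$

The budget spent in the final window costs no coverage. In the worst case, all of the earlier budget turns into undercoverage.

### 1.1 Related Literature and Our Contributions

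Three lines of research are relevant: CP with data reuse, stability of gradient methods, and privacy of the last iterate.

The closest work is Cho and Awan (2026), whose assumptions and rank argument we use. Wu et al. (2026) correct the in-sample level using the entire training budget. Bounds of the same type relate $f$-DP to generalization; see Kulynych and Asoodeh (2026). Gao, Raskutti and Willett (2023) combine a private fit with linearized leave-one-out refits. These works do not determine how coverage depends on training time.

Hardt, Recht and Singer (2016) prove exponential stability bounds for nonconvex SGD. They split the trajectory at a burn-in time, and we borrow this device. Zhang et al. (2022) give lower bounds on the divergence of neighboring trajectories, but divergence alone does not imply overfitting. Overfitting lower bounds for nonsmooth convex problems appear in Feldman (2016), Amir, Koren and Livni (2021), and Vansover-Hager, Koren and Livni (2025). We take from that literature the idea of steering the iterate to a codeword that depends on the sample. Those constructions do not have to survive privacy noise.

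Annamalai (2024) and Steinke et al. (2025) design losses and regularizers that store one record's participation in the last iterate of DP-SGD. Their examples are not subject to our joint bounds on gradient and curvature, and their attacks may use any test. We must make almost all $n$ records visible at once to a Lipschitz score, in the least possible time.

Our contributions are as follows.

- **A hard instance.** We construct a smooth problem on which DP-SCP comes arbitrarily close to (1). This is the main result. It applies to general step-size profiles, including warm-up and decay.
- **A matching guarantee.** We prove a finite-sample bound that uses privacy for the early steps and stability for the late steps. Its two endpoints correspond to the two guarantees above.
- **The exact correction.** We find the smallest in-sample quantile level that is asymptotically valid on all regular problems.

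Section 2 fixes the setting, and Section 3 builds the instance. Section 4 states the coverage results, Section 5 evaluates them, and Section 6 discusses their scope. The Supplement contains all proofs.

## 2 Background and Motivation

### 2.1 Differential Privacy and DP-SGD

The tradeoff function $\mathcal T(P,Q)(p)$ is the least Type II error of a test of $P$ against $Q$ with Type I error at most $p$. It is convex and nonincreasing, and we set it to zero for $p>1$. The Gaussian case is $G_\mu=\mathcal T(N(\mu,1),N(0,1))$ (Dong, Roth and Su, 2022).

Let $Z_i=(X_i,Y_i)$, $i\le n+1$, be i.i.d., and let $D_m=(Z_1,\dots,Z_m)$. From a fixed initial point in $\mathbb R^d$, DP-SGD iterates

$$
\theta^{(t+1)}=\theta^{(t)}-\frac{\eta_t}{b}\Big\{\sum_{i\in B_t}\bar g(\theta^{(t)};Z_i)+\sigma C\xi_t\Big\},\qquad 0\le t<T .
$$

Here $\bar g$ is $\nabla\ell$ projected onto the ball of radius $C$, and $\xi_t\sim N(0,I_d)$. The batch $B_t$ includes each record independently with probability $q$, and $b=nq$. Let $\theta_n$ and $\theta_{n+1}$ be the final iterates on $D_n$ and $D_{n+1}$, with the same $b$. Throughout, $C$ and $L_\ell$ are fixed positive constants.

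### 2.2 Full-Data Conformal Prediction

For a score $s$, write $S_i=s(Z_i;\theta_n)$ and $S_i^+=s(Z_i;\theta_{n+1})$. The scores $S_i^+$ are exchangeable. A subscript $[j]$ denotes the $j$th smallest of the first $n$ scores, and $(j)$ the $j$th smallest of all $n+1$. The coverage of a threshold $\hat q$ is $\mathbb P(S_{n+1}\le\hat q)$.

We adopt the conditions of Cho and Awan's DP-SGD analysis.

**Assumption 1 (Regularity).**

1. The gradient of the loss is $L_\ell$-Lipschitz in $\theta$ for every record.
2. The score lies in a bounded interval and is $L$-Lipschitz in $\theta$.
3. The scores $S_i^+$ are almost surely distinct.
4. For all $i,j$ and $0<x\le\rho$, we have $\mathbb P(S^+_{(j)}-x\le S_i^+<S^+_{(j)})\le\bar f x$.

A sequence of problems indexed by $n$ is *regular* if it satisfies Assumption 1 with an interval and constants that do not depend on $n$. The dimension may grow.

**Definition 1.** A calibration rule has *in-sample level* $1-\alpha\in(0,1)$ if, for scores in any fixed bounded interval and every small $\varepsilon>0$,

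$$
\mathbb P\big(S_{[\lceil(1-\alpha-\varepsilon)n\rceil]}\le\hat q\le S_{[\lceil(1-\alpha+\varepsilon)n\rceil]}+\varepsilon\big)\to1 .
$$

DP-SCP bisects the score interval $N$ times. Each time, it counts the scores at or below the midpoint and adds $N(0,\sigma_{\rm cal}^2)$ noise. It keeps the lower half if the result is at least $R_{\rm cal}$, and the upper half otherwise. The output is the last right endpoint.

**Lemma 1.** *If $N\to\infty$, $\sigma_{\rm cal}\sqrt{\log N}=o(n)$ and $R_{\rm cal}/n\to1-\alpha$, this rule has in-sample level $1-\alpha$.*

Take $N=\lceil\log_2n\rceil$, failure level $1/n$ and a fixed calibration budget. Then the variant DP-SCP-A has level $1-\alpha$. The variant DP-SCP-F adds a rank buffer $m_n$ and has level $1-\alpha+\lim m_n/n$, provided this is less than one.

**Assumption 2 (Schedule).** The step sizes are $\eta_t=\bar\eta\,\psi(t/T)$. The profile $\psi\ge0$ is fixed, bounded, piecewise continuous, positive on $(0,1)$, and has $\int_0^1\psi=1$. With $\tau=L_\ell\bar\eta T$, as $n\to\infty$,

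$$
nq\ge1,\quad\bar\eta\to0,\quad\sigma\to\infty,\quad\frac{q\sqrt T}{\sigma}\to\mu\in(0,\infty),\quad\tau\le n^{o(1)},\quad\frac{\tau}{\log n}\to c\in[0,\infty].
$$

These conditions imply $qT\to\infty$. The number $\mu$ is the limiting Gaussian privacy parameter of training (compare Bu et al., 2020). Put $\Psi(x)=\int_0^x\psi$, and define

$$
\kappa_*=0\ \text{ if }c\le1,\qquad \kappa_*=\Psi^{-1}(1-1/c)\ \text{ if }c>1 .
$$

### 2.3 Intuition on the $\log n$ Window

This subsection is informal and ignores factors $n^{o(1)}$.

Give each record its own coordinate. A linear loss then makes DP-SGD build a noisy histogram whose entries have size $1/n$. Negative curvature can amplify these entries by a factor $n$ in time $\log n$. However, the drift has bounded speed, so amplification stalls when the entries reach $n^{-1/2}$. A Lipschitz score cannot see differences this small.

We must therefore re-encode the histogram, so that changing one entry changes the direction of a whole vector. The new vector has about $n$ coordinates, and the privacy noise in it has norm $n^{-1/2}$. This is as large as the separation available from the histogram, so a single encoding leaves no margin.

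We use two encodings, in the manner of a concatenated code (Forney, 1966). The first acts on blocks of about $\sqrt n$ entries, and the second acts on all blocks together. The three amplification stages gain factors $n^{1/4}$, $n^{1/4}$ and $n^{1/2}$, so together they still take time $\log n$. Both codes are continuous, which avoids waiting for noisy entries to be rounded to bits.

## 3 The Hard Instance and Its Regularity

### 3.1 Overall Design

Assume $c>1$ and that $n$ is large. We may take $C=L_\ell=1$, by measuring $\theta$ in units of $C/L_\ell$ and the loss and score in units of $C^2/L_\ell$.

Fix $\kappa\in(0,\kappa_*)$. Choose $\delta\in(0,1/20)$ so small that, with $\lambda=1-\delta$ and $\beta=1-5\delta$,

$$
\Psi(\kappa)+8\delta+\frac{1+6\delta}{\lambda c}<1.\tag{2}
$$

Implied constants may depend on $\kappa,\delta,\psi,\mu$, but not on $n$. Set

$$
k=\lceil\sqrt{n\log n}\,\rceil,\quad K=k^2,\quad r_j=n^{-1/2+j\delta}\ (1\le j\le4),
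$$

$$
\Lambda=3\sqrt k\log n,\quad R=\Lambda r_4=n^{-1/4+4\delta+o(1)} .
$$

The covariate $X$ is uniform on $[K]$. The parameter $\theta=(\zeta,u,v,w)$ starts at zero. It consists of a scalar clock $\zeta$ and three vectors, which we call registers. The register $u\in\mathbb R^K$ holds the histogram, $v$ encodes $u$, and $w$ encodes $v$.

Both $u$ and $v$ are divided into $k$ equal blocks. We write $z_{(j)}$ for a block, $z[x]$ for a coordinate, and $\hat z=z/\|z\|$ for a direction.

### 3.2 Encoding and Decoding

The codes are random Fourier features (Rahimi and Recht, 2007).

**Lemma 2.** *For every $p\ge1$ there are $m=O(p\log n)$, a matrix $\Omega\in\mathbb R^{m\times p}$ with $\|\Omega\|\le3\sqrt m$, and $\phi\in\mathbb R^m$ with the following properties. The map $F(z)=\sqrt{2/m}\cos(\Omega z+\phi)$ takes values in the unit sphere. Moreover, $\|F(z)-F(z')\|\ge1/2$ whenever $\|z\|,\|z'\|\le n$ and $\|z-z'\|\ge1$.*

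Take such maps $F_1:\mathbb R^k\to\mathbb R^{m_1}$ and $F_2:\mathbb R^{km_1}\to\mathbb R^{m_2}$. Let $v\in\mathbb R^{km_1}$ and $w\in\mathbb R^{m_2}$, so that $d=O(n\log^3n)$. For unit vectors $\mathbf u$ and $\mathbf v$, define

$$
H_1(\mathbf u)=k^{-1/2}\big(F_1(k\log n\cdot\mathbf u_{(j)})\big)_{j\le k},\qquad H_2(\mathbf v)=F_2(\sqrt k\log n\cdot\mathbf v).
$$

Say that $(\mathbf u,\mathbf v)$ *agrees on block $j$* if $\|\mathbf v_{(j)}-H_1(\mathbf u)_{(j)}\|\le0.1/\sqrt k$.

**Lemma 3.** *There are $2$-Lipschitz functions $d_x:\mathbb R^{m_2}\to[0,1]$, $x\in[K]$, with $O(\sqrt\tau)$-Lipschitz gradients, such that*

$$
d_x(H_2(\mathbf v))=\Phi(k\,\mathbf u[x])+o(1).
$$

*The error is uniform over $x$ and over pairs that agree on the block containing $x$.*

We next implement the codes by gradients. Each code can be written as $H(z)=\nabla g(Bz)$, where $B$ is a matrix with $\|B\|\le\Lambda$ and

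$$
g(z')=\frac{\sqrt2}{m}\sum_{j\le m}\sin(\sqrt m\,z'[j]+\phi[j]).
$$

Here $m$ is the output dimension of the code and $\phi$ is its vector of offsets. For $H_1$ the matrix $B$ is block diagonal.

Fix a smooth nondecreasing $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The *relay* from a source register $z$ to a target register $z'$ is

$$
W(z,z')=r_2r_4\,\chi(\|z\|/R)\;g(z'/r_4+B\hat z).
$$

Let $W_1$ and $W_2$ be the relays for $H_1$ and $H_2$.

### 3.3 The Loss and Its Regularity

The clock has two purposes. It starts the amplification, and before that it offsets the unequal step sizes. Choose a smooth function $J$ with bounded derivatives and $J(0)=0$, such that $\omega=\psi\,e^{-J\circ\Psi}$ satisfies

$$
I_1\ge(1-\delta)\sqrt{\kappa I_2},\qquad\text{where } I_j=\int_0^\kappa\omega^j .\tag{3}
$$

Such a function exists. Mollifying $\log\max\{\psi\circ\Psi^{-1},\varepsilon\}$ for small $\varepsilon$ makes $\omega$ arbitrarily close to $1$ in $L^2$. Adding a constant to $J$ does not affect (3).

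Define

$$
A(\zeta)=\frac{J'(\vartheta)}{\tau}+\lambda\,\chi\Big(1+\frac{\vartheta-\Psi(\kappa)}{\delta}\Big),\qquad\vartheta=\frac{\zeta}{\delta\tau}.
$$

Let $Q_0(0)=Q_1(0)=0$, with derivatives

$$
Q_0'(r)=\min\{r,(2\delta-r)_+\},\qquad Q_1'(r)=\min\{(r-r_1)_+,\delta\}.
$$

Let $\varphi$ be a bounded smooth function with $\varphi(r)=r$ on $[-1,1]$, $|\varphi'|\le1$ and $|\varphi''|\le\delta/2$. The predictor, score and loss are

$$
\begin{aligned}
\hat y_\theta(x)&=\beta\varphi(u[x])+\chi(\|w\|/\tau^{3/4})\,d_x(\hat w),\\
s(x,y;\theta)&=|y-\hat y_\theta(x)|,\qquad \ell(\theta;x,y)=s(x,y;\theta)-V(\theta),\\
V(\theta)&=\delta\zeta+A(\zeta)Q_0(\|u\|)+\lambda Q_1(\|v\|)+\lambda Q_1(\|w\|)+W_1(u,v)+W_2(v,w).
\end{aligned}
$$

The response space is $[y_0,y_0+\delta]$, where $y_0=1+\sup|\varphi|$. The response $Y$ is uniform on it and independent of $X$. Thus the loss is the conformal score plus a data-independent nonconvex regularizer.

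**Proposition 1.** *For large $n$, this problem satisfies Assumption 1 with $L_\ell=L=1$, $\bar f=1/\delta$, any $\rho$, and scores in $[0,2y_0+1]$. Also $\|\nabla\ell\|\le1$ everywhere, so clipping never acts.*

## 4 Coverage Analysis

### 4.1 A Guarantee from Privacy and Stability Together

Let $\nu_0=N(0,1)$ and $\nu_1=(1-q)\nu_0+qN(1/\sigma,1)$. The tradeoff function of $t$ subsampled Gaussian steps is $f_t=\mathcal T(\nu_1^{\otimes t},\nu_0^{\otimes t})$.

**Theorem 1.** *Let Assumption 1 hold, and let the step sizes $\eta_t\ge0$ be arbitrary. For $0\le t_0\le T$, put*

$$
E(t_0)=\frac{C}{nL_\ell}\Big[\exp\Big(L_\ell\sum_{t=t_0}^{T-1}\eta_t\Big)-1\Big].
$$

*If $2L\sqrt{E(t_0)}\le\rho$, then for every $j\in[n]$,*

$$
\mathbb P(S_{n+1}\le S_{[j]})\ge f_{t_0}\Big(1-\frac{j}{n+1}+(2\bar fL+1)\sqrt{E(t_0)}\Big).
$$

*If $\sigma\ge1$, then also $f_t(p)\ge G_{q\sqrt t/\sigma}(p+q\sqrt t/\sigma^2)$.*

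The choice $t_0=0$ gives Cho and Awan's stability guarantee. The choice $t_0=T$ gives their privacy floor, charged for training only.

Intermediate choices can be much stronger than either. For example, let $\eta_t=\eta_0/(t+1)$ with $\eta_0$ fixed, $\sigma\to\infty$ and $q\sqrt T/\sigma\to\mu$. Then $E(\lceil\varepsilon T\rceil)=O(1/n)$ for every $\varepsilon>0$. Coverage is therefore asymptotically at least nominal, however fast $T$ grows.

### 4.2 The Exact Worst Case

**Theorem 2.** *Let Assumption 2 hold, and let $\hat q$ be any rule with in-sample level $1-\alpha$.*

**(i) Guarantee.** *On every regular sequence of problems,*

$$
\liminf_n\mathbb P(S_{n+1}\le\hat q)\ge G_{\mu\sqrt{\kappa_*}}(\alpha).
$$

**(ii) Sharpness.** *For every $\gamma>0$ there is a regular sequence of problems, of dimension $O(n\log^3n)$ and not depending on the rule, on which*

$$
\limsup_n\mathbb P(S_{n+1}\le\hat q)\le G_{\mu\sqrt{\kappa_*}}(\alpha)+\gamma .
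$$

Together, the two parts give (1). For $c<1$, part (i) already follows from Theorems 3 and 4 of Cho and Awan. Part (ii) shows that their factor $e^\tau$ cannot be replaced by $e^{(1-\varepsilon)\tau}$ in the resulting coverage bound, whatever coupling or proof is used. When $\tau/\log n\to\infty$, Assumption 1 adds nothing to the privacy floor.

**Remark 1 (Proof sketch and insight).** On the instance of Section 3, we prove that

$$
S_i=Y_i-\Phi\big(\mathcal N[X_i]+\mu'\mathbf 1\{i\le n\}\big)+o_P(1),\qquad\mu'\ge(1-6\delta)\mu\sqrt\kappa ,\tag{4}
$$

where $\mathcal N\sim N(0,I_K)$ is independent of the data. In effect, the score runs a nearly optimal membership test on the first $\kappa T$ steps. The remaining steps make that test Lipschitz in the final parameter.

Applying Theorem 2 at a different level gives the exact correction.

**Corollary 1.** *Under Assumption 2, a rule with in-sample level $1-\alpha'$ has limiting coverage at least $1-\alpha$ on all regular sequences if and only if*

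$$
1-\alpha'\ge\Phi\big(\Phi^{-1}(1-\alpha)+\mu\sqrt{\kappa_*}\big).
$$

Cho and Awan show that a buffer $m_n=O(\sqrt n)$ suffices for DP-SCP-F when training time is bounded. Once $c>1$, no buffer $m_n=o(n)$ suffices.

## 5 Numerical Illustration

The table evaluates (1) for $\mu=1$ and $\alpha=0.1$. Its entries are limits, not simulation results.

| Schedule | $\kappa_*$ for $c>1$ | $c\le1$ | $c=1.1$ | $c=2$ | $c=4$ | $c=\infty$ |
|---|---|---|---|---|---|---|
| Constant | $1-1/c$ | 0.90 | 0.84 | 0.72 | 0.66 | 0.61 |
| Linear decay to zero | $1-1/\sqrt c$ | 0.90 | 0.86 | 0.77 | 0.72 | 0.61 |

Near the threshold, the loss of coverage grows like $\sqrt{c-1}$. At equal privacy and equal training time, the decaying schedule is safer, because more of its steps fall in the final window.

## 6 Conclusion and Discussion

Under the regularity conditions used for DP-SCP, smoothness protects coverage from exactly the last $\log n$ units of training time. A stronger guarantee needs further structure, or a calibration rule that goes beyond an in-sample quantile.

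The result has three limits. The instance is adversarial and nonconvex, so it does not predict undercoverage for typical models. The asymptotics are in $\log n$, so convergence may be slow. Finally, the exact match uses $\sigma\to\infty$. For bounded $\sigma$, Theorem 1 still holds, and so does Theorem 2(ii) if $qT\to\infty$, but we have not shown that they meet.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

With probability tending to one, all $N$ noises are at most $\varepsilon n/2$ in absolute value. For large $n$, the right endpoint then always has count at least $(1-\alpha-\varepsilon)n$. The left endpoint either is the lower end of the score interval or has count below $(1-\alpha+\varepsilon)n$. The final endpoints are $O(2^{-N})$ apart, which gives both inequalities in Definition 1. ∎

### A.2 Proof of Lemma 2

Draw independent $a_1,\dots,a_{m'}\sim N(0,I_p)$, with $m'\ge p$. Put $m=2m'$ and

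$$
F(z)=m'^{-1/2}\big(\cos\langle a_j,z\rangle,\ \sin\langle a_j,z\rangle\big)_{j\le m'} .
$$

This map has unit norm and the stated form, with each $a_j$ appearing twice as a row of $\Omega$. Also

$$
\|F(z)-F(z')\|^2=2-2\,\mathcal K(z-z'),\qquad \mathcal K(z)=\frac1{m'}\sum_j\cos\langle a_j,z\rangle .
$$

With probability at least $1-e^{-m'/2}$, the matrix with rows $a_j$ has norm at most $3\sqrt{m'}$. In that case $\|\Omega\|\le3\sqrt m$ and $\mathcal K$ is $3$-Lipschitz.

Take a $1/60$-net of $\{1\le\|z\|\le2n\}$ with at most $(1+240n)^p$ points. At each of them, $\mathbb E\,\mathcal K(z)=e^{-\|z\|^2/2}<0.61$. Hoeffding's inequality gives $\mathbb P(\mathcal K(z)>0.7)\le e^{-0.004m'}$.

For a suitable $m'=O(p\log n)$, a union bound leaves positive probability that none of these events fails. Then $\mathcal K\le3/4$ on the whole annulus, which gives the separation. ∎

### A.3 Proof of Lemma 3

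**Step 1. The outer codeword determines the entry.** Let $x$ lie in block $j$. Suppose $(\mathbf u,\mathbf v)$ and $(\mathbf u',\mathbf v')$ both agree on that block, and $\|H_2(\mathbf v)-H_2(\mathbf v')\|<1/2$.

Lemma 2 gives $\|\mathbf v-\mathbf v'\|<1/(\sqrt k\log n)\le0.1/\sqrt k$. Hence $\|H_1(\mathbf u)_{(j)}-H_1(\mathbf u')_{(j)}\|\le0.3/\sqrt k$. A second use of Lemma 2 gives $\|\mathbf u_{(j)}-\mathbf u'_{(j)}\|<1/(k\log n)$.

Since $\Phi$ is $1$-Lipschitz with values in $[0,1]$, any two pairs that agree on block $j$ therefore satisfy

$$
|\Phi(k\mathbf u[x])-\Phi(k\mathbf u'[x])|\le\frac1{\log n}+2\|H_2(\mathbf v)-H_2(\mathbf v')\| .
$$

**Step 2. Extension and smoothing.** As in McShane's extension formula, put

$$
d^0_x(z)=\min\Big\{1,\ \inf\big[\Phi(k\mathbf u'[x])+2\|z-H_2(\mathbf v')\|\big]\Big\},
$$

where the infimum is over pairs that agree on block $j$. This function is $2$-Lipschitz with values in $[0,1]$. By Step 1, $|d_x^0(H_2(\mathbf v))-\Phi(k\mathbf u[x])|\le1/\log n$ for each such pair.

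We use the following form of the theorem of Lasry and Lions (1986). Let $d^0$ be a bounded $2$-Lipschitz function on a Hilbert space, and let $\varepsilon>0$. There is a $2$-Lipschitz function $d$ with $\inf d^0\le d\le d^0$ and $\sup|d-d^0|=O(\varepsilon)$, whose gradient is $O(1/\varepsilon)$-Lipschitz. The constants are absolute. Taking $\varepsilon=\tau^{-1/2}$ completes the proof. ∎

### A.4 Proof of Proposition 1

**Step 1. The relays and the decoder.** The function $g$ and its first two derivatives have norm at most $\sqrt2$. On $\|z\|\ge R$, the $j$th derivatives of $\hat z$ and of $\chi(\|z\|/R)$ are $O(R^{-j})$ for $j=1,2$. Since $\|B\|/R\le1/r_4$ and $R\ge r_4$, the chain rule gives

$$
\|\nabla W\|=O(r_2),\qquad\|\nabla^2W\|=O(r_2/r_4)=o(1).\tag{S1}
$$

In the same way, the decoder term $\chi(\|w\|/\tau^{3/4})d_x(\hat w)$ has gradient $O(\tau^{-3/4})$, and this gradient is $O(1/\tau)$-Lipschitz.

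**Step 2. The loss.** Since $|\hat y_\theta|\le y_0\le y$, the score equals $y-\hat y_\theta(x)$. It lies in $[0,2y_0+1]$ and is $(\beta+o(1))$-Lipschitz.

Each function $Q_j(\|\cdot\|)$ has a $1$-Lipschitz gradient of norm at most $\delta$. Moreover, $Q_0$ is bounded, $|A|\le\lambda+o(1)$, and $A',A''=O(1/\tau)$. Hence $\|\nabla\ell\|\le\beta+4\delta+o(1)<1$.

The three radial terms act on different registers. Therefore $\nabla\ell$ has Lipschitz constant at most $\lambda+\delta/2+o(1)<1$.

**Step 3. The scores.** The gradients do not involve the responses. Given the covariates and $\theta_{n+1}$, the scores $S_i^+$ are therefore independent, with densities at most $1/\delta$. This excludes ties.

On the event $S_i^+<S^+_{(j)}$, the value $S^+_{(j)}$ is the $(j-1)$th smallest of the other scores. Conditioning also on those scores gives Assumption 1(4) with $\bar f=1/\delta$. ∎

### A.5 Proof of Theorem 1

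Let $\tilde\theta$ be the output of a hybrid run that may sample $Z_{n+1}$ only at steps $t<t_0$. Write $\tilde S_i=s(Z_i;\tilde\theta)$ and $E=E(t_0)$. Steps 1–3 apply Cho and Awan's arguments to the two parts of this run.

**Step 1. Stability of the late steps.** Couple the hybrid run with the run on $D_{n+1}$, using the same batches and noise. The two runs agree up to iterate $t_0$.

Projection onto a ball is nonexpansive, so $\bar g$ is $L_\ell$-Lipschitz. The expected distance $\Delta_t$ between the runs thus satisfies

$$
\Delta_{t+1}\le(1+L_\ell\eta_t)\Delta_t+\eta_tC/n\qquad(t\ge t_0).
$$

So $\Delta_t+C/(nL_\ell)$ grows by a factor at most $e^{L_\ell\eta_t}$ at step $t$, and $\Delta_T\le E$. By Markov's inequality, $\|\tilde\theta-\theta_{n+1}\|\le\sqrt E$ with probability at least $1-\sqrt E$.

**Step 2. Miscoverage of the hybrid.** On that event, $\tilde S_{n+1}>\tilde S_{[j]}$ implies $S^+_{n+1}>S^+_{[j]}-2L\sqrt E$.

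Exchangeability gives $\mathbb P(S^+_{n+1}>S^+_{[j]})=1-j/(n+1)$. If instead $S^+_{n+1}<S^+_{[j]}$, then $S^+_{[j]}=S^+_{(j+1)}$, and Assumption 1(4) applies. Hence

$$
\mathbb P(\tilde S_{n+1}>\tilde S_{[j]})\le p_0:=1-\frac j{n+1}+(2\bar fL+1)\sqrt E .
$$

**Step 3. Privacy of the early steps.** Fix the data. Let $e=\bar g(\theta^{(t)};Z_{n+1})/C$, so that $\|e\|\le1$. Given a scalar $O_t$, form the vector $O_te+N(0,I-ee^\top)$.

If $O_t\sim\nu_1$, this vector has law $(1-q)N(0,I)+qN(e/\sigma,I)$. If $O_t\sim\nu_0$, it has law $N(0,I)$. Use it in place of $\xi_t$ at each step $t<t_0$ of the run on $D_n$. This defines one randomized map that sends $\nu_1^{\otimes t_0}$ to the law of $\tilde\theta$, and $\nu_0^{\otimes t_0}$ to the law of $\theta_n$.

With the data fixed, miscoverage is a test based on the parameter. Therefore

$$
\mathbb P(S_{n+1}\le S_{[j]}\mid D_{n+1})\ge f_{t_0}\big(\mathbb P(\tilde S_{n+1}>\tilde S_{[j]}\mid D_{n+1})\big).
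$$

Jensen's inequality and monotonicity give the lower bound $f_{t_0}(p_0)$.

**Step 4. Gaussian approximation.** Let $I,I'$ be independent Bernoulli$(q)$ variables. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$
\chi^2\big(\nu_1\,\|\,N(q/\sigma,1)\big)=\mathbb E\,e^{(I-q)(I'-q)/\sigma^2}-1\le q^2/\sigma^4 .
$$

The Kullback–Leibler divergence is at most the $\chi^2$ divergence. By Pinsker's inequality, the $t$-fold products are within total variation distance $q\sqrt t/\sigma^2$. Replacing the null by the Gaussian product thus raises a Type I error by at most this amount, which proves the last claim. ∎

### A.6 Proof of Theorem 2(i)

If $\kappa_*=1$, take $\kappa=1$. Otherwise take any $\kappa\in(\kappa_*,1)$, so that $c(1-\Psi(\kappa))<1$. In both cases, $t_0=\lceil\kappa T\rceil$ gives $E(t_0)\to0$.

Apply Theorem 1 with $j=\lceil(1-\alpha-\varepsilon)n\rceil$. We have $q\sqrt{t_0}/\sigma\to\mu\sqrt\kappa$ and $q\sqrt{t_0}/\sigma^2\to0$. By Definition 1, the limiting coverage is at least $G_{\mu\sqrt\kappa}(\alpha+\varepsilon)$. Let $\varepsilon\to0$ and $\kappa\to\kappa_*$. ∎

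### A.7 Proof of Theorem 2(ii)

If $\kappa_*=0$, take the zero loss and a uniformly distributed score that ignores $\theta$. Its coverage tends to $1-\alpha$.

Otherwise use the instance of Section 3, which is regular by Proposition 1. Note that $\tau\ge\log n$ for large $n$. Put

$$
\iota=n^{-\delta/2},\qquad a=\frac{\bar\eta\sigma\sqrt T}{b}=(1+o(1))\frac{\tau}{n\mu},\qquad h_t=\frac{\eta_t|B_t|}{b}.
$$

Call $\Psi(t/T)$ the *phase* of step $t$. For a register $z$, let $T_z(r)$ be the first step at which $\|z_t\|\ge r$, or $\infty$ if there is none.

**Step 1. A good event.** With probability tending to one, the following hold, with deterministic $o(\cdot)$ terms.

- **(a)** $\sum_{l<t}h_l=\tau\Psi(t/T)+o(\tau)$ uniformly in $t$, and $\sum_th_t^2=o(\tau)$.
- **(b)** Every partial sum of the noise terms $\eta_t\sigma\xi_t/b$ has norm at most $\iota r_1$.
- **(c)** Let $\mathbf n[x]$ count all selections of records with covariate $x$. Then $(\bar\eta/b)\|\mathbf n\|\le\iota r_1$.

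For (a), we have $\mathbb Eh_t=\eta_t$, $\operatorname{Var}h_t\le\eta_t^2$ and $\sum_t\eta_t^2=O(\bar\eta\tau)=o(\tau)$. Apply Kolmogorov's and Markov's inequalities.

For (b), Doob's inequality bounds the expected squared maximum by $O(a^2d)=n^{-1+o(1)}$.

For (c), $K\ge n$ and $qT\ge1$ give $\mathbb E\|\mathbf n\|^2\le3n(qT)^2$. This yields the stronger bound

$$
(\bar\eta/b)\|\mathbf n\|=O_P(\tau/\sqrt n)=o_P(a\sqrt K).\tag{S2}
$$

All pathwise statements below are made on this event. The drift of the clock at step $t$ is $h_t(\delta+O(1/\tau))$, so

$$
\zeta_t/(\delta\tau)=\Psi(t/T)+o(1)\quad\text{uniformly in }t.\tag{S3}
$$

**Step 2. Directions freeze.** Each register obeys $z_{t+1}=(1+\gamma_t)z_t+e_t$, where

$$
\gamma_t=h_tA(\zeta_t)\frac{Q_0'(\|u_t\|)}{\|u_t\|}\ \text{ for }u,\qquad\gamma_t=\lambda h_t\frac{Q_1'(\|z_t\|)}{\|z_t\|}\ \text{ for }v\text{ and }w .
$$

The ratios are extended continuously at zero. The term $e_t$ collects the noise, the relay gradients and the score gradients.

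For the register under discussion, put $\Gamma_t=\prod_{l<t}(1+\gamma_l)$ and $P_t=\sum_{l<t}e_l$. For $t'\le t$, summation by parts gives

$$
\frac{\Gamma_{t'}}{\Gamma_t}z_t=z_{t'}+\sum_{l=t'}^t\pi_l(P_l-P_{t'}),\qquad\pi_l=\frac{\gamma_l\Gamma_{t'}}{\Gamma_{l+1}}\ \ (l<t),\quad\pi_t=\frac{\Gamma_{t'}}{\Gamma_t}.\tag{S4}
$$

The weights sum to one, and for $v$ and $w$ they are nonnegative. For $u$ we have $\gamma_l\ge-O(h_l/\tau)$. By (a), $\Gamma_t/\Gamma_{t'}$ is then bounded below by a positive constant, and the negative weights have total mass $O(1)$. Thus $\sum_l|\pi_l|=O(1)$ for every register.

By (a)–(c) and (S1), all increments of $P$ are $O(\iota r_1+r_2\tau)=O(\iota r_3)$. For $w$, this holds up to step $T_w(\tau^{3/4})$, since the decoder is off before then. On these ranges,

$$
z_t=\frac{\Gamma_t}{\Gamma_{t'}}\big(z_{t'}+O(\iota r_3)\big).\tag{S5}
$$

Suppose $\|z_{t'}\|\ge r_3$. Then the direction subsequently moves by only $O(\iota r_3/\|z_{t'}\|)$, and the norm stays above a constant multiple of $\|z_{t'}\|$.

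Finally, $|\gamma_l|\le h_l$ and (a) give

$$
\log(\Gamma_t/\Gamma_{t'})\ge\sum_{l=t'}^{t-1}\gamma_l-o(\tau).\tag{S6}
$$

**Step 3. The first register records the early steps.** Let $t^*$ be the first step whose phase is at least

$$
\Psi(\kappa)+3\delta+\frac{1/4+4\delta}{\lambda c},
$$

and let $t_u=\min\{T_u(R),t^*\}$. Before $t_u$, the relay $W_1$ is off, $\varphi'=1$, and $\gamma_t=h_tA(\zeta_t)$. Hence

$$
U:=\frac{u_{t_u}}{\Gamma_{t_u}}=\sum_{t<T}\omega_t\Big(\frac{\beta\bar\eta}{b}\sum_{i\in B_t}\mathbf e_{X_i}-\frac a{\sqrt T}\,\xi_t^u\Big),\qquad\omega_t=\frac{\psi(t/T)\mathbf 1\{t<t_u\}}{\Gamma_{t+1}} .
$$

Here $\mathbf e_x$ is a coordinate vector and $\xi_t^u$ is the $u$-part of $\xi_t$.

*The weights.* Fix a small $\varepsilon>0$. For $t\le\min\{(\kappa-\varepsilon)T,t_u\}$, the cutoff term in $A$ vanishes by (S3). Up to $o(1)$, $\log\Gamma_t$ is then a Riemann sum of $J'$ with mesh $\max_lh_l/\tau=o(1)$. So

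$$
\log\Gamma_t=J(\Psi(t/T))+o(1).
$$

On this range, (S5) with $t'=0$ gives $\|u_t\|=O(\iota r_3)<R$. Thus $t_u>(\kappa-\varepsilon)T$. For $(\kappa+\varepsilon)T\le t\le t_u$, (S3) and (S6) show that $\Gamma_t\to\infty$ uniformly.

Put $\omega_t^*=\omega(t/T)\mathbf 1\{t\le\kappa T\}$. We have shown that $\omega_t-\omega_t^*\to0$ uniformly over $|t/T-\kappa|>2\varepsilon$, for every $\varepsilon$. By Step 2, the $\omega_t$ lie in a fixed bounded interval.

Replace $\omega_t$ by zero whenever it is undefined or lies outside that interval. This changes nothing on the good event. The resulting weight is determined by the past and $B_t$, so it is independent of $\xi_t$. By bounded convergence,

$$
\mathbb E\Big[\frac1T\sum_t(\omega_t-\omega_t^*)^2\Big]\to0 .
$$

*The noise.* By orthogonality of martingale increments, replacing $\omega_t$ by $\omega^*_t$ changes the noise part of $U$ by $o_P(a\sqrt K)$ in norm. It changes coordinate $X_i$ by $o_P(a)$. After the replacement, the noise part equals $a\sqrt{I_2+o(1)}\,\mathcal N$, where $\mathcal N\sim N(0,I_K)$ is independent of the data.

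*The signal.* By (S2), the signal part has norm $o_P(a\sqrt K)$. Fix $i\le n+1$. With probability at least $1-n/K\to1$, no other training record has covariate $X_i$. For $i=n+1$, the signal in that coordinate is then zero. For $i\le n$, it is

$$
\frac{\beta\bar\eta}{b}\sum_t\omega_t\mathbf 1\{i\in B_t\}=\frac{\beta\bar\eta\,qT}{b}\,(I_1+o_P(1))=a\,(\beta\mu I_1+o_P(1)).
$$

With the weights $\omega_t^*$, the first equality follows from Chebyshev's inequality and $qT\to\infty$. On the good event, changing the weights alters the sum by $qT\,(o(1)+O(\varepsilon))$ in expectation, and $\varepsilon$ is arbitrary.

It follows that $\|U\|=a\sqrt{KI_2}\,(1+o_P(1))$. The direction $\mathbf u=U/\|U\|$ therefore satisfies

$$
k\,\mathbf u[X_i]=\mathcal N[X_i]+\mu'\mathbf 1\{i\le n\}+o_P(1),\qquad\mu'=\frac{\beta\mu I_1}{\sqrt{I_2}}\ge(1-6\delta)\mu\sqrt\kappa ,\tag{S7}
$$

where the inequality uses (3). We add the condition $\|U\|\ge a\sqrt{KI_2}/2=n^{-1/2+o(1)}$ to the good event.

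*The timing.* Suppose that $T_u(R\log n)>t^*$. Then $\gamma_t=h_tA(\zeta_t)$ for all $t<t^*$. Since $A=\lambda+o(1)$ from phase $\Psi(\kappa)+\delta$ onward, (S6) gives

$$
\log\Gamma_{t^*}\ge(1/4+4\delta)\log n+2\lambda\delta\tau-o(\tau)\ge(1/4+5\delta)\log n .
$$

Also $\|u_{t^*}\|\ge\Gamma_{t^*}\|U\|/2$. This is immediate if $t_u=t^*$, and follows from (S5) otherwise. The right side exceeds $R\log n$, a contradiction.

Hence $T_u(R\log n)\le t^*$. In particular $t_u=T_u(R)$, and $\mathbf u$ is the direction of $u$ at that step.

**Step 4. One relay.** Let $(z,z',H)$ be $(u,v,H_1)$ or $(v,w,H_2)$. Suppose that $T_z(R\log n)<T$, and put $H^*=H(\hat z_{T_z(R)})$. In this step, $\Gamma$ and $P$ refer to the target $z'$. For $z'=w$, we consider only steps up to $T_w(\tau^{3/4})$. Write $t_1=T_{z'}(r_1)$ and $t_3=T_{z'}(r_3)$.

*The direction of the target.* The relay is off before $T_z(R)$. Afterwards, (S5) shows that $B\hat z_t$ moves by $O(\Lambda\iota r_3/R)=O(\iota)$. For $t<t_3$, we also have $\|z'_t\|/r_4\le\iota$. Therefore

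$$
\nabla_{z'}W(z_t,z_t')=r_2\,\chi(\|z_t\|/R)\,(H^*+O(\iota))\qquad(t<t_3).
$$

No other relay or score term acts on $z'$ before $t_3$. Define the nondecreasing sequence $M_t=r_2\sum_{l<t}h_l\chi(\|z_l\|/R)$. By (b),

$$
P_t=M_t(H^*+O(\iota))+O(\iota r_1)\qquad(t\le t_3).\tag{S8}
$$

For $t\le t_1$ there has been no amplification, so $z_t'=P_t$. If $t_1$ is finite, (S8) gives $M_{t_1}\ge(1-o(1))r_1$. Hence $P_t=M_t(H^*+O(\iota))$ for $t_1\le t\le t_3$.

For such $t$, apply (S4) with $t'=0$. It writes $z_t'/\Gamma_t$ as a convex combination of $P_{t_1},\dots,P_t$, with weight $1/\Gamma_t$ on $P_t$. Thus $\hat z_t'=H^*+O(\iota)$ and $\|z_t'\|\ge\max\{\Gamma_tr_1,M_t\}/2$.

After $t_3$ we use (S5). Altogether, for $t\ge t_1$,

$$
\hat z'_t=H^*+O(\iota),\qquad\|z_t'\|\ge\Gamma_tr_1/4,\qquad\|z_t'\|\ge\min\{M_t,r_3\}/2.\tag{S9}
$$

*The timing.* From step $T_z(R\log n)$ on, the source has norm at least $2R$, so its cutoff equals one. After a further phase $\delta$, we have $M_t\ge r_2$. By (S8), this forces $t\ge t_1$, and (S9) then gives $\|z_t'\|\ge r_2/2$.

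From then on, as long as $\|z'_t\|\le\delta$,

$$
\gamma_t=\lambda h_t(1-r_1/\|z_t'\|)=\lambda h_t(1-o(1)).
$$

Let $r\in[r_3,\delta]$. By (S6) and the middle bound in (S9), the target reaches norm $r$ within an additional phase $\delta+\log(r/r_1)/(\lambda\tau)$. So the phase of $T_{z'}(r)$ exceeds that of $T_z(R\log n)$ by at most

$$
2\delta+\frac{\log(r/r_1)}{\lambda\tau}+o(1),\tag{S10}
$$

provided that this much of the run remains.

**Step 5. The final iterate.** Apply Step 4 first to $(u,v)$ with $r=R\log n$, and then to $(v,w)$ with $r=\delta$. The two logarithms in (S10) are $(1/4+3\delta+o(1))\log n$ and $(1/2-\delta+o(1))\log n$. Together with Step 3 and (2), this shows that the phase of $T_w(\delta)$ is at most

$$
\Psi(\kappa)+7\delta+\frac{1+6\delta}{\lambda c}+o(1)<1-\delta .
$$

Let $\mathbf v$ be the direction of $v$ at step $T_v(R)$, and now let $t_3=T_w(r_3)$. By (S9),

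$$
\mathbf v=H_1(\mathbf u)+O(\iota),\qquad\hat w_{t_3}=H_2(\mathbf v)+O(\iota).
$$

After step $T_w(\tau^{3/4})$, the decoder contributes at most $O(\tau^{-3/4})\sum_th_t=O(\tau^{1/4})$ to the increments of $P$. This is negligible compared with the norm of $w$ at that step. Use (S5) up to that step and (S4) from it onward. For all $t\ge t_3$, we get

$$
w_t=\varrho_t\,(\hat w_{t_3}+o(1)),\qquad\varrho_t=\|w_{t_3}\|\,\Gamma_t/\Gamma_{t_3}.
$$

The sequence $\varrho_t$ is nondecreasing. For $t\ge T_w(\delta)$, we thus have $\|w_t\|\ge(1-o(1))\delta$, and so

$$
\varrho_{t+1}-\varrho_t=\gamma_t\varrho_t\ge\delta h_t/2 .
$$

A phase of at least $\delta$ remains, so $\varrho_T\ge\delta^2\tau/3$. Therefore $\|w_T\|\ge2\tau^{3/4}$ and $\hat w_T=H_2(\mathbf v)+o(1)$.

The pair $(\mathbf u,\mathbf v)$ fails to agree on at most $O(\iota^2k)$ blocks. These blocks contain $O(\iota^2K)=o(n)$ coordinates. The gradient bound gives $\|u_T\|=O(\tau)$, so only $O(\tau^2\log^2n)=o(n)$ coordinates have $|u_T[x]|>1/\log n$. By Lemma 3,

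$$
\hat y_{\theta_n}(x)=\Phi(k\,\mathbf u[x])+o(1),
$$

uniformly over $x$ outside a random set of size $o(n)$.

The test covariate avoids this set with probability tending to one. Since $n/K\to0$, only $o_P(n)$ training records share a covariate with another. Hence only $o_P(n)$ training covariates lie in the set. By exchangeability, each of them avoids it with probability tending to one.

Combined with (S7), this proves (4). The error in (4) has the same law for all $i\le n$.

**Step 6. Coverage.** Put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $y^*=y_0-\Phi(\mu'-z_\alpha)$. Choose $z^*>z_\alpha$ with $\Phi(\mu'-z^*)\ge\Phi(\mu'-z_\alpha)-\delta/2$.

Consider the training records for which $\mathcal N[X_i]\ge-z^*$ and the error in (4) is at most $\delta/2$. Each of them has $S_i\le y^*+2\delta$.

The variables $\mathcal N[X_i]$ are standard normal, and any two are independent unless their covariates coincide. By Chebyshev's and Markov's inequalities, the fraction of such records converges in probability to $\Phi(z^*)>1-\alpha$. Definition 1 then gives $\mathbb P(\hat q\le y^*+3\delta)\to1$.

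For the test point, (4) gives $S_{n+1}\ge y_0-\Phi(\mathcal N[X_{n+1}])-\delta$ with probability tending to one. Since $\Phi(\mathcal N[X_{n+1}])$ is uniform on $[0,1]$,

$$
\limsup_n\mathbb P(S_{n+1}\le\hat q)\le1-\Phi(\mu'-z_\alpha)+4\delta\le G_{(1-6\delta)\mu\sqrt\kappa}(\alpha)+4\delta .
$$

Choose $\kappa$ close to $\kappa_*$, and then $\delta$ small. The right side is then at most $G_{\mu\sqrt{\kappa_*}}(\alpha)+\gamma$. ∎

### A.8 Proof of Corollary 1

By Theorem 2, the infimum of the limiting coverage over regular sequences is $\Phi(\Phi^{-1}(1-\alpha')-\mu\sqrt{\kappa_*})$. This is at least $1-\alpha$ exactly under the stated condition. ∎
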